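# Optimal Guarantees for Vaccine Design Beyond Diminishing Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

Tight guarantees for peptide vaccine design are known when the utility of immune hits is concave, while threshold utilities are hard to approximate. We determine the best polynomial time guarantee for every fixed, bounded, monotone utility. It is a convex curve that compares correlated hits with independent ones. A linear program attains the curve, to any fixed accuracy, against the best design that is independent in a sufficiently large constant power of the similarity graph. Exceeding the curve is NP-hard even for disjoint unions of cliques, where this benchmark is the true optimum. For sigmoidal utilities we give the optimal ratio in closed form. Under the Small Set Expansion Hypothesis, that ratio remains optimal without similarity constraints. Under the same hypothesis, the optimal guarantee for max $n$-times coverage with no similarity constraints, fixed $n\ge2$ and optimum $c\to0$ is $(1+o(1))\frac{(2n-1)(n-1)^{n-1}}{n!}c^n$.

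## 1 Introduction

A peptide vaccine is a small set of protein fragments. Each person displays some of them, depending on their MHC genotype, and a displayed peptide is called a *hit*. The designer seeks mutually dissimilar peptides whose hits protect as much of the population as possible.

The difficulty of this task depends on how hits translate into protection. Liu et al. (2022) ask that each person receive at least $n$ hits. Dai and Gifford (2023) show that this objective has no constant factor approximation under the Small Set Expansion Hypothesis (SSEH). They replace it by a concave utility, for which greedy selection has guarantees.

Many plausible utilities are not concave. A response may rise slowly, then steeply, and then saturate. It may also need hits of several kinds, such as both MHC classes. We ask what can be guaranteed for an arbitrary such utility, including the threshold that motivated the problem.

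### 1.1 Our contribution

**Every bounded monotone utility.** To each fixed utility $U$ we associate a convex function $\Gamma_U$. If the benchmark design has value $c$, a polynomial time algorithm attains $\Gamma_U(c)-\epsilon c$, and improving on $\Gamma_U$ is NP-hard (Theorems 1 and 2). The benchmark is the best design that is independent in $\mathcal G^p$, where $\mathcal G$ is the similarity graph and $p$ depends only on $U$ and $\epsilon$. It is the true optimum when $\mathcal G$ is edgeless or a disjoint union of cliques. The hardness proof uses such cliques.

**Sigmoidal utilities.** A slow initial response causes one loss, and saturation causes another. We prove that the optimal ratio is the minimum of the two corresponding ratios, not their product. Under SSEH this is tight even with only a cardinality constraint (Theorem 3).

**$n$-times coverage.** When each displayed peptide counts once, we compute the curve exactly. It lies between $c^n/2$ and $c^n$ (Theorem 4). Without similarity constraints, semidefinite programming does better for small $c$, and we find the optimal leading constant under SSEH (Theorem 5). This turns the inapproximability theorem of Dai and Gifford into matching upper and lower bounds.

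### 1.2 Related work

Feige (1998) proved that $1-1/e$ is optimal for maximum coverage. Barman et al. (2020), Dudycz et al. (2020) and Barman, Fawzi and Fermé (2021) extended this to concave utilities, where the answer is a Poisson ratio. Fahrbach et al. (2026) give faster algorithms for that case. Liu, Xu and Qian (2024) treat concave vaccine design with evolutionary algorithms and match the greedy guarantee.

Less is known without concavity. Skowron et al. (2016) give hardness results and algorithms for particular families of utilities. Ghoshal and Lee (2022) relate cardinality-constrained problems of bounded arity to densest subhypergraph under SSEH. Alimi et al. (2026) approximate threshold coverage on interval set systems. We know of no earlier exact characterization covering non-concave utilities.

Our curve refines the correlation gap of Agrawal et al. (2012), which Husić et al. (2023) use for sums of matroid rank functions. Several of our tools are borrowed. Theorem 1 follows Feige's reduction, with an arbitrary joint distribution replacing his partition systems. The clustering in Algorithm 1 adapts Calinescu, Karloff and Rabani (2004). The extremal arguments for sums of Bernoulli variables follow the method of Hoeffding (1956). Gaussian threshold rounding is standard for small sets, as in Raghavendra, Steurer and Tetali (2010).

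### 1.3 Presentation

Section 2 defines the curve and states the lower bound. Section 3 gives the matching algorithm, Section 4 evaluates the guarantees for particular utilities, and Section 5 discusses their limits. Appendix A contains the proofs, each preceded by a sketch.

## 2 Correlations between hits limit every efficient design method

### 2.1 Preliminaries

An instance has peptides $\mathcal P$, genotypes $m$ with weights $w(m)$ summing to 1, a budget $k$, and a similarity graph $\mathcal G$ on $\mathcal P$. A *design* is an independent set of $\mathcal G$ of size at most $k$. The graph $\mathcal G^p$ joins peptides at distance at most $p$. For a vector $x$ we write $x(A)=\sum_{v\in A}x_v$.

There are $b$ types of hit, represented by the unit vectors $e_1,\dots,e_b$. Peptide $v$ gives genotype $m$ a random hit $h(v,m)\in\{0,e_1,\dots,e_b\}$. Its distribution, whose probabilities are called *credences*, is part of the input. Hits of different peptides are independent given $m$.

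A *utility* is a nondecreasing function $U:\mathbb N^b\to[0,1]$ with $U(0)=0$ and $\sup U=1$. It is fixed and not part of the input. The objective is

$$\mathcal F_U(S)=\sum_m w(m)\,\mathbb E\,U\Big(\sum_{v\in S}h(v,m)\Big).$$

For $b=1$ and concave $U$, this is the objective of Dai and Gifford. Types can also encode MHC classes or multiplicities. Let $S^*$ be an optimal design, and let $S_p^*$ be optimal among designs independent in $\mathcal G^p$. Real constants are rounded to rationals where needed.

**SSEH** (Raghavendra and Steurer 2010) states that for every $\eta>0$ there is $\delta>0$ for which it is NP-hard to distinguish the following cases for a regular graph.

- *Yes:* some set containing a $\delta$ fraction of the vertices has at most an $\eta$ fraction of its edges leaving it.
- *No:* every set of that size has at least a $1-\eta$ fraction of its edges leaving it.

### 2.2 Each utility determines a correlation curve

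**Definition 1.** A *coupling* is a random vector $Y=(Y_1,\dots,Y_r)$, of any finite length, with entries in $\{0,e_1,\dots,e_b\}$. Let $Y^\perp$ have independent entries with the same marginals. Put

$$\operatorname{dep}(Y)=\mathbb E\,U\Big(\sum_iY_i\Big),\qquad \operatorname{ind}(Y)=\mathbb E\,U\Big(\sum_iY_i^\perp\Big).$$

The *correlation curve* $\Gamma_U(c)$ is the least $s$ such that $(c,s)$ lies in the closed convex hull of the points $(\operatorname{dep}(Y),\operatorname{ind}(Y))$. The *correlation gap* is

$$\kappa_U=\inf_{c>0}\frac{\Gamma_U(c)}c=\inf_{Y:\operatorname{dep}(Y)>0}\frac{\operatorname{ind}(Y)}{\operatorname{dep}(Y)}.$$

The hull contains $(0,0)$ and $(1,1)$. Hence $\Gamma_U$ is convex, continuous and nondecreasing on $[0,1]$, with $0\le\Gamma_U(c)\le c$.

### 2.3 Exceeding the curve is computationally difficult

**Theorem 1.** *For every utility $U$, $c\in(0,1]$ and $\epsilon>0$, it is NP-hard to distinguish $\mathcal F_U(S^*)\ge c-\epsilon$ from $\mathcal F_U(S^*)\le\Gamma_U(c)+\epsilon$. This holds when $\mathcal G$ is a disjoint union of cliques and all credences are 0 or 1.*

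On these instances $\mathcal G^p=\mathcal G$. So it is NP-hard to achieve ratio $\kappa_U+\epsilon$ against $S_p^*$, whatever $p$ is.

## 3 Methods

### 3.1 A linear program attains the correlation curve

Fix a small accuracy $\xi>0$. Every subset of $\mathbb N^b$ has finitely many minimal elements (Dickson's lemma), so $U$ has a least positive value $u_0$. Call $\tau\in\mathbb N^b$ a *witness* if it is a minimal element of $\{a:U(a)\ge(1-\xi)^i\}$ for some integer $i\ge1$. There are finitely many witnesses. Every $a$ with $U(a)>0$ dominates one with $U(\tau)\ge(1-\xi)U(a)$. Let $J$ be the largest coordinate sum of a witness, and set

$$\zeta=\xi u_0/J,\qquad L=\zeta^{-1}\ln(1/\zeta),\qquad R=\lceil 2L/\zeta\rceil,\qquad p=2R+2.$$

A *scenario* $D$ specifies a hit for every peptide, and $D_t$ is the set of peptides with hit $e_t$. We sample polynomially many scenarios and give them weights $w_D$, as described in Appendix A.2.

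The program has nonnegative variables $x_v$, $z_{D,\tau}$, and $y_{D,\tau,v}$ for $v\in\bigcup_tD_t$. It maximizes $\sum_Dw_Dc_D$, where $c_D=\sum_\tau z_{D,\tau}U(\tau)$, subject to

$$\begin{aligned}
&x(\mathcal P)\le k,&&x(B)\le1,&&\textstyle\sum_\tau z_{D,\tau}\le1,\\
&\textstyle\sum_\tau y_{D,\tau,v}\le x_v,&&y_{D,\tau}(B)\le z_{D,\tau},&&y_{D,\tau}(D_t)=\tau_t\,z_{D,\tau}.
\end{aligned}\tag{1}$$

Here $B$ ranges over the balls of radius $R+1$ in $\mathcal G$.

**Algorithm 1.**

1. Sample the scenarios. If $k<1/(\xi^2\zeta)$, return the best design by enumeration, scoring each scenario by the best witness attained.
2. Solve (1) and multiply every variable by $1-\xi$.
3. Make each $v$ a center independently with probability $1-e^{-Lx_v}$, and draw $\ell$ uniformly from $\{1,\dots,R\}$.
4. Assign each peptide to the first center, in a fixed order, within distance $\ell$. Unassigned peptides form singleton clusters.
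5. Independently in each cluster, pick at most one peptide, choosing $v$ with probability $x_v$.
6. If more than $k$ peptides were picked, return $\emptyset$. Otherwise return those with no picked neighbor.

Step 5 is possible because every cluster lies in a ball.

#### Runtime analysis

The number of witnesses and the size of the enumerated designs are constants. The algorithm therefore runs in expected polynomial time, with an exponent depending on $U$ and $\xi$.

#### Approximation ratio

**Theorem 2.** *For every utility $U$ and $\epsilon>0$ there is a choice of $\xi$, and hence of $p$, with the following property. On every instance, Algorithm 1 returns a design $\hat S$ with*

$$\mathbb E\,\mathcal F_U(\hat S)\ \ge\ \Gamma_U(c)-\epsilon c\ \ge\ (\kappa_U-\epsilon)c,\qquad\text{where }c=\mathcal F_U(S_p^*).$$

## 4 Results

### 4.1 The two losses of a sigmoidal utility do not compound

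Let $b=1$ and $\Delta U(j)=U(j+1)-U(j)$. Call $U$ *sigmoidal* if for some $j_0\ge0$ we have $\Delta^2U(j)\ge0$ for $j<j_0$ and $\Delta^2U(j)\le0$ for $j\ge j_0$. This includes concave utilities, thresholds and Hill curves. Put $\sigma=\max_{j\ge1}U(j)/j$ and $P(\lambda)=\mathbb E\,U(\operatorname{Poi}(\lambda))$.

**Theorem 3.** *If $U$ is sigmoidal, then*

$$\kappa_U=\min\Big\{\frac{U(1)}\sigma,\ \inf_{j\in\mathbb N:\,U(j)>0}\frac{P(j)}{U(j)}\Big\}.$$

*Under SSEH, for every $\epsilon>0$, approximating $\mathcal F_U(S^*)$ within $\kappa_U+\epsilon$ is NP-hard even when $\mathcal G$ has no edges.*

For example, let one hit have utility $u\le1/2$, and let two or more have utility 1. Then $\kappa_U=\min\{2u,\,1-(3-2u)e^{-2}\}$. At $u=1/3$ the optimal ratio is $2/3$. Optimizing the concave envelope and multiplying the two losses would give only $0.486$.

### 4.2 The curve of $n$-times coverage is explicit

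**Theorem 4.** *Let $b=1$ and $U(j)=\mathbb 1_{j\ge n}$. Then $\Gamma_U$ is the lower convex envelope of*

$$g_n(c)=\min_{a\in\{0,\dots,n\}}\Pr\big[\operatorname{Bin}(a,c)+\operatorname{Poi}((n-a)c)\ge n\big],$$

*where the two summands are independent. Moreover, $c^n/2\le\Gamma_U(c)\le c^n$.*

### 4.3 Without pairwise constraints, semidefinite programming is asymptotically optimal

In *max $n$-times coverage*, as defined by Liu et al., $\mathcal G$ has no edges and hits have integer multiplicities. A genotype counts if its multiplicities sum to at least $n$. Define

$$K_n=\frac{(2n-1)(n-1)^{n-1}}{n!},\qquad\text{so that }K_2=\tfrac32\text{ and }K_3=\tfrac{10}3.$$

**Theorem 5.** *Fix $n\ge2$ and $\epsilon>0$. For every sufficiently small constant $c>0$, the following hold for max $n$-times coverage.*

1. *A randomized polynomial time algorithm attains expected coverage at least $(1-\epsilon)K_nc^n$ whenever the optimum is at least $c$.*
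2. *Under SSEH, it is NP-hard to distinguish optimum at least $c$ from optimum at most $(1+\epsilon)K_nc^n$, even with multiplicities 0 and 1.*

By Theorems 1 and 4, clique constraints limit the guarantee to $c^n$. Removing them therefore makes the problem strictly easier.

## 5 Discussion

For a fixed bounded monotone utility, the best worst-case guarantee is now a question about sums of independent random variables. Concavity is not needed for a constant ratio: for sigmoidal utilities, it is enough that the first hit has some value.

The results have limits. The power $p$ grows as the accuracy improves, and we do not close the gap between $1/2$ and $1-1/e$ that Dai and Gifford leave at $p=2$. For edgeless graphs, Theorem 2 applies to all utilities, but we prove matching hardness only in the cases of Theorems 3 and 5. Theorem 5 shows that the general answer there differs from $\Gamma_U$. We have not evaluated the algorithms on immunological data.

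## Appendix A: Proofs

We use Le Cam's inequality (1960): a sum of independent $\operatorname{Ber}(x_i)$ variables is within total variation distance $\sum x_i^2$ of $\operatorname{Poi}(\sum x_i)$. Also, $\operatorname{Poi}(\lambda)$ is within distance $|\lambda-\lambda'|$ of $\operatorname{Poi}(\lambda')$.

### A.1 Proof of Theorem 1

*Proof sketch.* Cliques force a design to choose one label per Label Cover vertex. Each projected label receives its own sample of a coupling. Consistent labels read one sample, while inconsistent labels read independent samples.

A Label Cover instance is a bipartite graph $(A,B,E)$ with maps $\pi_e:\Sigma_A\to\Sigma_B$ for $e\in E$. Its value is the largest fraction of edges on which a labeling agrees with these maps. For every $\delta>0$ there are alphabets for which it is NP-hard to distinguish value 1 from value at most $\delta$ (Arora et al. 1998; Raz 1998).

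A *star* consists of a vertex of $B$, chosen proportionally to degree, and $r$ independent uniform edges $f_1,\dots,f_r$ at that vertex. Let their other endpoints be $a_1,\dots,a_r$. Replacing every vertex of $A$ by many copies preserves the value and makes the $a_i$ distinct except with probability $\delta$.

If the value is at most $\delta$, then every labeling $\alpha$ of $A$ satisfies

$$\Pr\big[\pi_{f_i}(\alpha(a_i))=\pi_{f_j}(\alpha(a_j))\big]\le\delta\qquad(i\ne j).\tag{2}$$

Otherwise, labeling each vertex of $B$ by the projection along a random edge would satisfy more than a $\delta$ fraction of the edges.

Choose a finite mixture of couplings, padded to a common length $r$, with mean $\operatorname{dep}$ at least $c-\epsilon/2$ and mean $\operatorname{ind}$ at most $\Gamma_U(c)+\epsilon/2$. The peptides are the pairs $(a,\alpha)\in A\times\Sigma_A$. Those with the same $a$ form a clique, and $k=|A|$.

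To generate a genotype, draw a coupling $Y$ from the mixture, a star, and independent copies $Y^\beta$ of $Y$ for all $\beta\in\Sigma_B$. If the $a_i$ are distinct, give peptide $(a_i,\alpha)$ the hit $Y_i^{\pi_{f_i}(\alpha)}$. All other hits are zero. There are polynomially many outcomes, and we list each with its probability as its weight.

A satisfying labeling is a design that reads all $r$ entries of a single copy. Its value is at least $c-\epsilon/2-\delta$.

Now suppose the Label Cover value is at most $\delta$. By monotonicity, we may extend any design to a full labeling. By (2), its $r$ projections are distinct except with probability $r^2\delta$. When they are distinct, its hits are distributed as $Y^\perp$. Its value is thus at most $\Gamma_U(c)+\epsilon/2+r^2\delta$. Take $\delta=\epsilon/(2r^2)$. ∎

### A.2 Proof of Theorem 2

*Proof sketch.* For any clustering, the program describes a coupling between the hits of the clusters. Rounding produces the independent version of this coupling. Conflicts and budget overflow are rare.

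Assume $c>0$, and write $\Gamma=\Gamma_U$.

**Sampling.** Draw a random genotype and its hits. Let $E$ be the event that some design of size at most $J$, independent in $\mathcal G^p$, has positive utility. Each such design has positive utility with probability at most $c/u_0$. Hence $\Pr[E]\le(|\mathcal P|+1)^Jc/u_0$. Outside $E$, the design $S_p^*$ has utility zero.

The event $E$ is a union of polynomially many events, each fixing a genotype and at most $J$ hits. We can therefore sample conditionally on $E$ by the method of Karp and Luby (1983). Give the samples equal weights totaling $\Pr[E]$. The algorithm does not need this common factor. Give the remaining weight to a scenario with no hits, and let $f$ be the resulting objective.

Apply Hoeffding's inequality and a union bound over all subsets of $\mathcal P$. Polynomially many samples ensure that, with probability at least $1-\xi$,

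$$f(S_p^*)\ge(1-\xi)c\quad\text{and}\quad\mathcal F_U(S)\ge f(S)-\xi c\ \text{ for all }S.\tag{3}$$

Assume (3). If step 1 enumerates, then $f(\hat S)\ge(1-\xi)^2c$, which suffices.

Otherwise, note that $S_p^*$ meets each ball at most once. Choosing its best witness in each scenario gives a feasible solution of (1). So the scaled solution, which is still feasible, has value $\bar c=\sum_Dw_Dc_D\ge(1-3\xi)c$.

**Picked peptides are rarely lost.** Fix $v$, and let $N[v]$ be its closed neighborhood. The event that $v$ is picked has probability $x_v$ under every clustering, so it is independent of the clustering. Given this event, a neighbor is picked with probability at most the expected $x$-mass of $N[v]$ outside the cluster of $v$.

If $x(N[v])\le\zeta$, this is at most $\zeta$. Otherwise $N[v]$ contains a center except with probability $e^{-L\zeta}=\zeta$. The expected number of centers at distance $\ell$ or $\ell+1$ from $v$ is at most $2L/R\le\zeta$. If there are none, the radius-$\ell$ ball of each center contains all or none of $N[v]$. Thus $N[v]$ lies in one cluster except with probability $2\zeta$. Since $x(N[v])\le1$, the conflict probability is at most $2\zeta$.

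The number picked from the other clusters has mean at most $(1-\xi)k$ and variance at most $k$. By Chebyshev's inequality, overflow has probability at most $1/(\xi^2k)\le\zeta$. Altogether, a picked peptide is lost with probability at most $3\zeta$.

**The value of one scenario.** Fix $D$ and drop it from the subscripts of $y$ and $z$. For the analysis, mark each picked $v$ independently with probability $\sum_\tau y_{\tau,v}/x_v$. Given the clustering, cluster $C$ supplies a marked hit $e_t$ with probability $\sum_\tau y_\tau(C\cap D_t)$, independently of other clusters.

We construct a coupling with these marginals. Choose $\tau$ with probability $z_\tau$, and use no hits with the remaining probability. The matrix

$$\big(y_\tau(C\cap D_t)/z_\tau\big)_{C,t}$$

has row sums at most 1 and column sums $\tau_t$. By integrality of the transportation polytope, it is the mean of a random 0/1 matrix with the same properties. Let $Y_C=e_t$ when the entry $(C,t)$ is 1. Then $\sum_CY_C=\tau$, so $\operatorname{dep}(Y)=c_D$.

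The marked hits are distributed as $Y^\perp$, and so have expected utility at least $\Gamma(c_D)$. The expected number of marked peptides is at most $J\sum_\tau z_\tau\le Jc_D/u_0$. Some marked peptide is therefore lost with probability at most $3\zeta Jc_D/u_0=3\xi c_D$.

**Conclusion.** The expected utility in scenario $D$ is at least $\psi(c_D)$, where $\psi(s)=\max\{0,\Gamma(s)-3\xi s\}$. This function is convex and nonnegative with $\psi(0)=0$, so it is nondecreasing. Jensen's inequality gives

$$\mathbb Ef(\hat S)\ge\psi(\bar c)\ge\Gamma((1-3\xi)c)-3\xi c.$$

Accounting for (3) and its failure probability gives $\mathbb E\mathcal F_U(\hat S)\ge\Gamma((1-3\xi)c)-5\xi c$.

By convexity, $\Gamma$ has slope at most 2 on $[0,1/2]$. It is also uniformly continuous on $[0,1]$. So for small $\xi$ the last bound is at least $\Gamma(c)-\epsilon c$, for all $c$ simultaneously. ∎

### A.3 Two lemmas

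A *simple sum* is a sum of finitely many independent Bernoulli variables and one independent Poisson variable, possibly of mean zero. A *part* of it is obtained by omitting Bernoulli summands or lowering the Poisson mean. Write $q(N)=\mathbb E\,\Delta^2U(N)$.

For independent summands and fixed $s$, direct differentiation gives

$$\frac{d}{dx}\,\mathbb E\,U\big(N+\operatorname{Ber}(x)+\operatorname{Poi}(s-x)\big)=-x\,q\big(N+\operatorname{Poi}(s-x)\big).\tag{4}$$

**Lemma 1.** *Let $U$ be sigmoidal and let $N$ be a simple sum with $q(N)<0$. Then $q(N+M)\le0$ for every independent $\mathbb N$-valued $M$. Consequently, if some part of a simple sum $N'$ has $q<0$, then*

$$\mathbb EU(N'+\operatorname{Poi}(x))\le\mathbb EU(N'+\operatorname{Ber}(x)).$$

*Proof.* It suffices to treat a constant $M$. The mass function $\phi$ of $N$ is log-concave, and its support is an interval. Since $q(N)<0$, the support has a least point $j_1\ge j_0$. Put $\theta=\phi(j_1-M)/\phi(j_1)$.

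Log-concavity gives $\phi(j-M)\le\theta\phi(j)$ for $j\le j_1$, and the reverse inequality for $j\ge j_1$. Both sides vanish for $j_0\le j<j_1$. Multiplying by $\Delta^2U(j)$ and summing gives $q(N+M)\le\theta q(N)\le0$. The consequence follows from (4). ∎

Next, take an SSEH instance with vertex set $V$. A random set of density $\delta$ retains about a $\delta$ fraction of its edges, so large No instances require $\delta\le2\eta$.

Fix an integer $t\ge1$ and $\mu>0$, and put $r=\lceil\mu/\delta\rceil$. Create $m\ge|V|$ *light* peptides for every vertex, where $m$ is polynomially bounded. A genotype draws a uniform tuple $A=(a_1,\dots,a_r)\in V^r$ and $t$ independent random neighbors of each $a_i$. It displays one uniformly random copy of each sampled neighbor. There are polynomially many genotypes. Below, $o(1)$ tends to zero as $\eta\to0$ and then $|V|\to\infty$.

**Lemma 2.**

1. *In the Yes case, select all copies of the non-expanding set $T$. With probability at least $1-e^{-\mu}-o(1)$, the tuple $A$ meets $T$ and there are at least $t$ hits.*
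2. *In the No case, select any $\beta m\delta|V|$ light peptides, with $\beta\le2$. The law of the number of hits given $A$ is within expected total variation distance $o(1)$ of $\operatorname{Poi}(t\beta\mu)$, uniformly over the selection.*

*Proof.* The $rt$ sampled copies are distinct except with probability $o(1)$, so we may count them with repetition.

In the Yes case, $A$ meets $T$ with probability $1-(1-\delta)^r\ge1-e^{-\mu}$. A sampled neighbor of some $a_i\in T$ leaves $T$ with probability at most $r\delta t\eta=o(1)$.

In the No case, let $W$ be the random walk operator, and use the uniform measure on $V$. Let $f(a)$ be the selected fraction of the copies of $a$, and put $g=Wf$. Both functions take values in $[0,1]$ and have mean $\beta\delta\le2\delta$.

The bilinear form $\langle f,Wg\rangle$ is maximized, over functions with values in $[0,1]$ and mean at most $2\delta$, by indicators of sets of measure $2\delta$. Split each set into five pieces of measure at most $\delta/2$. Any two pieces lie in a set $T'$ of measure $\delta$, and $\langle1_{T'},W1_{T'}\rangle\le\eta\delta$. Hence

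$$\mathbb Eg^2=\langle f,Wg\rangle\le25\eta\delta.$$

Given $A$, the hit count is a sum of independent Bernoulli variables, $t$ of mean $g(a_i)$ for each $i$. The sum of their squared means has expectation at most $25t\eta r\delta=o(1)$. The sum of their means has expectation $t\beta r\delta=t\beta\mu+o(1)$ and variance at most $25t^2\eta r\delta=o(1)$. Le Cam's inequality completes the proof. ∎

### A.4 Proof of Theorem 3

*Proof sketch.* Suppose an independent sum has ratio below $U(1)/\sigma$. At a worst such sum, marginal returns are already falling, so replacing Bernoulli summands by Poisson summands cannot increase its value. This leaves only the Poisson ratio. Each of the two ratios has its own hardness reduction.

Put $\gamma=U(1)/\sigma$, and let $\pi$ be the infimum in the statement. Let $t$ be the largest maximizer of $U(j)/j$.

**Upper bound on $\kappa_U$.** Take $t$ identical copies of a $\operatorname{Ber}(x)$ variable. As $x\to0$, the ratio $\operatorname{ind}/\operatorname{dep}$ tends to $tU(1)/U(t)=\gamma$. Next take the indicator vector of a uniform $j$-subset of $\{1,\dots,r\}$. As $r\to\infty$, its ratio tends to $P(j)/U(j)$. Thus $\kappa_U\le\min\{\gamma,\pi\}$.

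**Lower bound on $\kappa_U$.** Define $\hat U(\lambda)=\sigma\lambda$ on $[0,t]$, and interpolate $U$ linearly beyond $t$. We have $\Delta U(t)<\sigma\le\Delta U(t-1)$, so the increments are nonincreasing from there on. Hence $\hat U$ is concave, dominates $U$, and has slope at most $\sigma$.

By Jensen's inequality, $\operatorname{dep}(Y)\le\hat U(\mathbb E\sum_iY_i)$. It therefore suffices to prove, for $0<\alpha<\min\{\gamma,\pi\}$ and all simple sums $N$, that

$$\mathbb EU(N)-\alpha\hat U(\mathbb EN)\ge0.\tag{5}$$

First suppose $N=\operatorname{Poi}(\lambda)$. Since $P''(\lambda)=q(\operatorname{Poi}(\lambda))$, Lemma 1 shows that $P$ is convex up to some $\lambda_0$ and concave afterwards. On $[0,\lambda_0]$,

$$P(\lambda)\ge P'(0)\lambda=U(1)\lambda\ge\alpha\hat U(\lambda).$$

Also, $P-\alpha\hat U$ is nonnegative at every integer $j\ge t$, by the definition of $\pi$. Beyond $\lambda_0$, it is concave between consecutive points among $\lambda_0$ and these integers. This proves (5) for Poisson variables.

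Now suppose (5) fails for some simple sum. Minimize its left side over the compact family with the same number of Bernoulli summands and no larger mean. Choose a minimizer with as few nonzero Bernoulli summands as possible. The minimum is negative, so there is at least one. Write the minimizer as $N'+\operatorname{Ber}(x)$ with $x>0$.

Decreasing $x$ cannot decrease the left side of (5). Therefore

$$\mathbb E\,\Delta U(N')\le\alpha\sigma<U(1)=\Delta U(0).$$

Build $N'$ from zero, one summand at a time. Adding $\operatorname{Ber}(x')$ to a part $N''$ changes $\mathbb E\Delta U$ by $x'q(N'')$. Increasing the Poisson mean changes it at rate $q$. Since $\mathbb E\Delta U$ falls overall, some part of $N'$ has $q<0$.

By Lemma 1, replacing $\operatorname{Ber}(x)$ by $\operatorname{Poi}(x)$ gives another minimizer. It has fewer nonzero Bernoulli summands, which is a contradiction.

**Hardness when $\kappa_U=\gamma$.** Use Lemma 2 with this $t$ and $k=m\delta|V|$. The optimum is at least $(1-e^{-\mu})U(t)-o(1)$ in the Yes case, and at most $P(t\mu)+o(1)$ in the No case. The ratio $P(t\mu)/((1-e^{-\mu})U(t))$ tends to $\gamma$ as $\mu\to0$.

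**Hardness when $\kappa_U=\pi<\gamma$.** Choose $j$ with $P(j)/U(j)<\min\{\gamma,\pi+\epsilon/2\}$. Then $P(j)<U(1)j$, so $j>\lambda_0$. Let $\Lambda$ be the tangent to $P$ at $j$.

By concavity, $\Lambda\ge P$ on $[\lambda_0,\infty)$. The affine function $\Lambda(\lambda)-U(1)\lambda$ is nonnegative at $\lambda_0$ and negative at $j$, so $\Lambda(0)\ge0$. By convexity, $\Lambda\ge P$ on $[0,\lambda_0]$ as well.

SSEH implies the Unique Games Conjecture (Raghavendra and Steurer 2010). For every $\delta>0$ it is then NP-hard to distinguish Label Cover value at least $1-\delta$ from value at most $\delta$, with all maps bijective. The graph may be taken regular on $A$ (Khot and Regev 2008).

Apply the construction of A.1 to the uniform $j$-subset coupling, keeping $k=|A|$ and omitting the cliques. In the Yes case, a labeling has value at least $(1-(r+1)\delta)U(j)$.

In the No case, a design gives each $a\in A$ a list of labels, with average size at most 1. Let $Z$ be the total size of the $r$ lists on a star, so $\mathbb EZ\le r$. Call the star typical if its endpoints are distinct, every list has size at most $M$, and lists at different positions have disjoint projections. Markov's inequality and (2), applied to random choices from the lists, show that it is atypical with probability at most $\delta+r/M+r^2M^2\delta$.

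On a typical star, bijectivity makes all $Z$ projections distinct. The hit count is then $\operatorname{Bin}(Z,j/r)$, and its expected utility is at most $\Lambda(Zj/r)+Zj^2/r^2$. Since $\Lambda$ is affine, nonnegative and nondecreasing, the design has value at most

$$P(j)+j^2/r+\delta+r/M+r^2M^2\delta.$$

Choose $r$ large, then $M$ large, and then $\delta$ small. ∎

### A.5 Proof of Theorem 4

*Proof sketch.* We reduce to marginals that are at most $c$ and sum to $nc$. Each marginal is then raised to $c$ or absorbed into a Poisson summand, without increasing the tail probability.

Let $\operatorname{dep}(Y)=c>0$. Retain exactly $n$ ones when $\sum_iY_i\ge n$, and none otherwise. This preserves $\operatorname{dep}$ and cannot increase $\operatorname{ind}$. The new marginals satisfy $x_i\le c$ and $\sum_ix_i=nc$.

Conversely, all such marginals arise with $\operatorname{dep}=c$, because $x/c$ is a convex combination of indicators of $n$-sets. Taking limits of many small marginals shows that $(c,g_n(c))$ lies in the closed hull.

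Consider a simple sum of mean $nc$ whose Bernoulli means are at most $c$. Suppose some $x_i$ lies in $(0,c)$, and let $N'$ be the rest of the sum. If a part of $N'$ has $q<0$, replace $\operatorname{Ber}(x_i)$ by $\operatorname{Poi}(x_i)$, using Lemma 1. Otherwise every part of $N'$ has $q\ge0$, and there are two cases.

- If another mean $x_l$ lies in $(0,c)$, move $x_i$ and $x_l$ apart, preserving their sum, until one reaches 0 or $c$. The expected utility depends on this move only through $x_ix_l\,q(N'')$, where $N''$ omits both summands.
- If there is no such $x_l$, the Poisson mean is at least $c-x_i$. Transfer that amount to $x_i$, using (4).

None of these steps increases the expected utility, and each reduces the number of means in $(0,c)$. We end at $\operatorname{Bin}(a,c)+\operatorname{Poi}((n-a)c)$ for some $a$. This proves the formula.

Taking $a=n$ gives $g_n(c)\le c^n$. For the lower bound, the final sum is obtained from $a+\operatorname{Poi}(n-a)$ by keeping each unit with probability $c$. A Poisson variable with integer mean reaches its mean with probability at least $1/2$ (Choi 1994). Hence $g_n(c)\ge c^n/2$. This bound is convex, so it also holds for the envelope. ∎

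The argument also proves the following fact. For independent Bernoulli variables with means at most $z\le1$ and total mean at least $jz$, where $j\in\mathbb N$,

$$\Pr[\text{their sum is at least }j]\ge z^j/2.\tag{6}$$

### A.6 Proof of Theorem 5

*Proof sketch.* Independent rounding falls below $K_nc^n$ only if two peptides with substantial marginals tend to be selected together. A semidefinite program detects this, and Gaussian rounding then gains an arbitrarily large constant factor. The remaining case has one substantial marginal and many small ones, and it is hard under SSEH.

Write $K=K_n$. We prove the bounds with $O(\epsilon)$ in place of $\epsilon$, where the implied constant depends on $n$.

**The relaxation.** First suppose all multiplicities are 0 or 1. By sampling scenarios to uniform additive error $\epsilon c^n$, we may assume that the genotypes are explicit sets $D\subseteq\mathcal P$ with weights $w_D$, and absorb this error into $c$. We may also assume that $k$ exceeds any constant depending on $n$, $\epsilon$ and $c$, since otherwise we enumerate.

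Let $\delta>0$ be small in terms of $n$ and $\epsilon$. Use a positive semidefinite matrix $X$ with entries in $[0,1]$, and write $x_v=X_{vv}$. Maximize $\sum_Dw_Dz_D$ subject to

$$\sum_vx_v\le k,\qquad\sum_{v,v'}X_{vv'}\le k^2,\qquad0\le z_D\le1,$$

$$0\le y_{D,v}\le\min\{x_v,z_D\}\quad(v\in D),\qquad y_D(D)=nz_D,$$

$$y_D(H)-\sum_{\{v,v'\}\subseteq H,\ v\ne v'}X_{vv'}\le z_D\qquad(H\subseteq D,\ |H|\le n/\delta).\tag{7}$$

A design gives a feasible solution: let $y_D$ indicate $n$ of its peptides in each covered $D$. Constraint (7) holds because $h-\binom h2\le1$ for every $h\in\mathbb N$. So the optimum is at least $c$. We run two roundings and keep the better result.

**Independent rounding.** Let $p_D$ be the probability of covering $D$ when each $v$ is picked independently with probability $x_v$. By (6), $p_D\ge z_D^n/2$.

Using the probabilities $(1-\epsilon)x_v$ covers $D$ with probability at least $(1-\epsilon)^np_D$. It exceeds the budget with probability $O(1/(\epsilon^2k))$, which is negligible. We are therefore done unless

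$$\sum_Dw_Dp_D<(1-\epsilon)(1-3\epsilon)^nKc^n.$$

Assume this inequality, and put $C=2K/\epsilon$. We bound three contributions to $\sum_Dw_Dz_D$.

- Genotypes with $z_D>Cc$ contribute at most $\epsilon c$, since $\sum_Dw_Dz_D^n\le2Kc^n$.
- Genotypes with $z_D<\epsilon c$ contribute at most $\epsilon c$.
- Genotypes with $p_D\ge(1-\epsilon)Kz_D^n$ contribute less than $(1-3\epsilon)c$, by Jensen's inequality.

Call the remaining genotypes *bad*. They contribute at least $\epsilon c$, so their total weight is at least $\epsilon/C$.

**A bad genotype contains a correlated pair.** Fix a bad $D$, and write $z=z_D$ and $y=y_D$. Let $H=\{v\in D:y_v\ge\delta z\}$ and $h=y(H)/z$. Then $|H|\le n/\delta$.

Let $s_j$ be the $j$th elementary symmetric polynomial. Considering exactly $n$ successes under the smaller probabilities $y$ gives $p_D\ge(1-nz)s_n(y)$. The coordinates outside $H$ are below $\delta z$ and sum to $(n-h)z$. Their $s_j$ is therefore at least $z^j(n-h-j\delta)_+^j/j!$. Keeping only terms with at most one factor from $H$, we obtain

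$$\frac{s_n(y)}{z^n}\ge\frac{h(n-h)^{n-1}}{(n-1)!}+\frac{(n-h)^n}{n!}-O(\delta).$$

The main expression has derivative $-h(n-h)^{n-2}/(n-2)!\le0$ on $[0,n]$, and it equals $K$ at $h=1$. Since $D$ is bad and $\delta$ and $c$ are small, we must have $h>1+\delta$. By (7), some distinct $v,v'\in H$ have $X_{vv'}\ge\delta^3z/n^2$.

Applying (6) to $D\setminus\{v\}$ gives $p_D\ge x_vz^{n-1}/2$. Hence $x_v\le2Kz$, and likewise $x_{v'}\le2Kz$. Consequently

$$\frac{X_{vv'}}{\sqrt{x_vx_{v'}}}\ge\rho:=\frac{\delta^3}{2Kn^2}.$$

**Gaussian rounding.** Draw a centered Gaussian vector $g$ with covariance $X$. For a threshold $\tau>0$, let

$$Q=\{v:\ 0<x_v\le2KCc,\ \ g_v\ge\tau\sqrt{x_v}\}.$$

Write $\Phi(s)$ for the upper tail of a standard normal variable, and put $\theta=\Phi(\tau)$. Two standard normals of correlation at least $\rho$ both exceed $\tau$ with probability at least

$$\theta\,\Phi\Big(\tau\sqrt{\tfrac{1-\rho}{1+\rho}}\Big).$$

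For any prescribed constant $M$, we can thus choose $\tau$, independently of $c$, so that this is at least $M\theta^2$.

Threshold indicators of standard normals with correlation $\rho'\ge0$ have covariance at most $\rho'$, by the Hermite expansion. Therefore $\mathbb E\,x(Q)\le\theta k$ and

$$\operatorname{Var}x(Q)\le2KCc\sum_{v,v'}X_{vv'}\le2KCc\,k^2.$$

For small $c$, Chebyshev's inequality gives $\Pr[x(Q)>2\theta k]\le M\theta^2/2$.

If $x(Q)>2\theta k$, return $\emptyset$. Otherwise pick each $v$ independently with probability

$$\frac{x_v}4+\mathbb 1_{v\in Q}\,\frac{x_v}{4\theta},$$

which is at most 1 for small $c$. The expected size is at most $3k/4$. Overflow has probability $O(1/k)$, and in that event we return $\emptyset$.

For a bad $D$, with probability at least $M\theta^2/2$ its correlated pair lies in $Q$ and $x(Q)\le2\theta k$. Each member of the pair is then picked with probability at least $\delta z/(4\theta)$. By (6), the other peptides supply $n-2$ hits with probability at least $(z/4)^{n-2}/2$. So $D$ is covered with probability at least $M\delta^2z^n/4^{n+1}$, apart from overflow.

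Summing over bad genotypes gives coverage at least

$$\frac\epsilon C\cdot\frac{M\delta^2(\epsilon c)^n}{4^{n+1}}-O(1/k).$$

For large $M$ and then large $k$, this exceeds $Kc^n$.

**Multiplicities.** Treat multiplicities, capped at $n$, as types. Let $U^-$ be the utility that equals 1 if some set of at most $n-1$ hits has total multiplicity at least $n$, and equals 0 otherwise.

If $\mathcal F_{U^-}(S^*)<\epsilon c$, then $S^*$ gives at least $n$ distinct hits to weight $(1-\epsilon)c$. The algorithm above, with multiplicities ignored, then suffices.

Otherwise we apply Theorem 2 to $U^-$. Consider a coupling with $\operatorname{dep}=c'$. Some list of types $(t_1,\dots,t_j)$, with $j<n$ and total multiplicity at least $n$, occurs among its entries with probability at least $c'/n^n$. By averaging over random colorings of the coordinates, there is a $j$-coloring such that, with probability at least $c'/n^{2n}$, every color class $i$ contains type $t_i$.

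The type-$t_i$ marginals in class $i$ therefore sum to at least $c'/n^{2n}$. Under $Y^\perp$, the classes succeed independently, each with probability at least $c'/(2n^{2n})$. This gives

$$\Gamma_{U^-}(c')\ge\big(c'/(2n^{2n})\big)^{n-1}.$$

Theorem 2, at sufficient accuracy, yields coverage $\Omega((\epsilon c)^{n-1})$. This exceeds $Kc^n$ for small $c$. Running both procedures and keeping the better design proves part 1.

**Hardness.** Use Lemma 2 with $t=n-1$, $\mu=(1+\epsilon)c$ and $m=2(n-1)r|V|^{r-1}$. Add one *heavy* peptide for each tuple in $V^r$. A genotype also displays the heavy peptide of its own tuple $A$. Put

$$k_0=r\delta|V|^r,\qquad k=(2n-1)k_0,$$

so that $m\delta|V|=2(n-1)k_0$.

In the Yes case, select all light copies of $T$ and all tuples meeting $T$. There are at most $k_0$ such tuples, so the budget is respected. The coverage is at least $1-e^{-\mu}-o(1)$, which exceeds $c$ when $c$ is small.

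In the No case, suppose a design has $\alpha k_0$ heavy peptides and $2(n-1)\beta k_0$ light peptides. Then

$$\alpha+2(n-1)\beta\le2n-1,$$

and in particular $\beta\le2$. Use Lemma 2 and the bound $\Pr[\operatorname{Poi}(\lambda)\ge j]\le\lambda^j/j!$. Up to $o(1)$, the coverage is at most

$$\alpha\mu\,\frac{((n-1)\beta\mu)^{n-1}}{(n-1)!}+\frac{((n-1)\beta\mu)^n}{n!}=K\mu^n\,\beta^{n-1}\,\frac{n\alpha+(n-1)\beta}{2n-1}.$$

The last $n$ factors are $n-1$ copies of $\beta$ and the final fraction. Their arithmetic mean is $(\alpha+2(n-1)\beta)/(2n-1)\le1$, so their product is at most 1. The coverage is therefore at most $(1+\epsilon)^nKc^n+o(1)$, which proves part 2. ∎
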